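\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Adaptive Lower Bounds for Pure Exploration\\ with Misspecified Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

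\begin{document}
\maketitle

\begin{abstract}
We study pure exploration when, for every $d$, the reward function is uniformly within $d^{-\alpha}$ of a linear function of a known $d$-dimensional embedding. For $\alpha>1/2$, the algorithm of Zhu et al.\ (2021) finds an $\epsilon$-optimal arm among $K$ with about $\deff\,\epsilon^{-2}\log K$ samples, where $\deff\approx\epsilon^{-2/(2\alpha-1)}$. The factor $\log K$ comes from a union bound. It is polynomial in $1/\epsilon$ on large arm sets, and adaptive sampling removes such factors in several related problems. We show that it cannot be removed here. For every $\alpha>1/2$, the whole bound is optimal up to a factor $\epsilon^{o(1)}$, among all adaptive algorithms, when $\log K$ is a power of $1/\epsilon$ not exceeding $\min\{\epsilon^{-1/\alpha},\deff^{1/5}\}$. For $1/2<\alpha\le5/8$ this gives the minimax sample complexity over all arm sets, $\epsilon^{-2-2/(2\alpha-1)-1/\alpha+o(1)}$, and the exponent of the minimax regret. The proof constructs an exponentially large arm set that compresses well in every dimension, together with a low-rank Gaussian perturbation that prevents the learner from profiting by concentrating its samples.
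\end{abstract}

\section{Introduction}

A general way to explore a large or nonlinear bandit is to embed its arms in $\R^d$ and treat the result as a misspecified linear bandit. \citet{zhu2021} developed this approach and applied it to high-dimensional linear, kernel and neural bandits. Their learner is given an embedding for every dimension $d$, with a bound $\widetilde\gamma(d)$ on its approximation error. Least squares can amplify this error by $\sqrt d$, so they define the effective dimension $\deff(\epsilon)$ as, roughly, the first $d$ with $\sqrt d\,\widetilde\gamma(d)\le\epsilon$. Up to logarithms of $1/\epsilon$, the worst-case form of their guarantee for $K$ arms and confidence $1-\delta$ is
\begin{equation}\label{eq:source}
\deff(\epsilon)\cdot\epsilon^{-2}\cdot\log(K/\delta).
\end{equation}

The three factors pay for misspecification, for noise and for a union bound. When the arms form a combinatorial family or a net of a high-dimensional set, all three are polynomially large, and it is natural to ask whether they must multiply. There are two reasons to doubt it. First, adaptive sampling often avoids union bounds, and it can save a polynomial factor in linear bandits \citep{evendar2002,maiti2026}. Second, the standard instances that force a union bound appear hard to compress. A product of $q$ multi-armed bandits of equal size and total dimension $D$ needs about $Dq/\epsilon^2$ samples \citep{maiti2026}, but its natural embeddings have error about $\epsilon\sqrt{q/d}$. If $\widetilde\gamma(d)=d^{-\alpha}$ with $\alpha\le1$, fitting this error below $\widetilde\gamma$ shrinks $D$ by at least the factor $q$ that was gained.

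In this paper, we show that the three factors do multiply, even for fully adaptive algorithms. We construct a problem of dimension $O(D)$ with $e^{O(L)}$ arms that needs nearly $DL/\epsilon^2$ samples. In every dimension $d\ge L^2$ it has an embedding with error close to $\epsilon/\sqrt d$, as if it had only polynomially many arms.

\subsection{Contribution and Outline}

Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:rates}, we consider $\widetilde\gamma(d)=d^{-\alpha}$. For every $\alpha>1/2$, we show that the exponent in \eqref{eq:source} is optimal over a range of exponentially large $K$. For $\alpha\le5/8$, we determine the minimax exponent with no restriction on $K$, both for pure exploration and for cumulative regret.
\item In Section~\ref{sec:instance}, we construct the hard instance. Its analysis bounds the information matrix of every sequence of pulls simultaneously, which reduces any adaptive algorithm to a single Gaussian detection problem.
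\item In Section~\ref{sec:conclusion}, we state the range that remains open. All proofs are in the appendices.
\end{itemize}

\subsection{Related Work}

The model is that of \citet{zhu2021}, and it also underlies the model selection results of \citet{zhu2022}. For a single embedding, \citet{du2020} and \citet{lattimore2020} use nearly orthogonal features to show that the $\sqrt d$ amplification is essentially unavoidable. On this evidence, \citet{zhu2021} expected their accuracy guarantee to be unimprovable, but they gave no matching lower bound on the sample complexity. Applying the nearly orthogonal construction in each dimension gives $\deff(\epsilon)/\epsilon^2$ up to logarithms. It does not give the factor $\log K$.

The closest work on that factor concerns well-specified linear bandits. \citet{katz2020} replace the union bound by a Gaussian width. \citet{maiti2026} characterize the complexity of fixed designs and prove adaptive lower bounds for balls, cubes, $m$-sets and products of bandits. They also show that adaptivity gains a polynomial factor on a union of balls, where the learner can locate the right ball before searching inside it. Our arm set is also a union of blocks, and much of the construction serves to rule out that strategy.

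Additional structure can make the problem easier. Kernel bandits admit methods that work directly in the feature space \citep{camilleri2021}, with nearly matching regret lower bounds for general kernels \citep{ma2026}. \citet{maran2026} reduce the amplification under spectral assumptions, and discuss an error floor for nested linear approximations.

We borrow several ideas. Set systems built from low-degree polynomials appear in \citep{nisan1994,devore2007}, and our placement of blocks resembles the sparse embeddings of \citet{kane2014}. The second-moment method for detection is classical \citep{ingster2003}. Completing adaptive Gaussian measurements to a fixed Gaussian observation is used in differential privacy \citep{smith2022}, and a related reduction appears in adaptive sensing \citep{kacham2023}. To our knowledge, the multiscale embeddings in Lemma~\ref{lem:tree} and the use of a low-rank perturbation in Lemma~\ref{lem:info} are new.

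\section{Problem setting}\label{sec:setting}

The learner knows a finite arm set $\cX$ and feature mappings $\psi_d:\cX\to\R^d$ for all $d\ge1$. For a reward function $h:\cX\to[-1,1]$, the misspecification in dimension $d$ is
\[
\err_d(h)=\min_{\theta\in\R^d}\max_{x\in\cX}|h(x)-\ip{\psi_d(x)}{\theta}|.
\]
Fix $\alpha>1/2$. We call $h$ \emph{admissible} if $\err_d(h)\le d^{-\alpha}$ for all $d\ge1$. Pulling $x$ returns $h(x)$ plus independent $\cN(0,1)$ noise. Our upper bounds also hold for $1$-sub-Gaussian noise. Algorithms may be randomized, and each pull may depend on all earlier observations. An arm $x$ is $\epsilon$-optimal if $h(x)\ge\max h-\epsilon$.

\begin{definition}
The minimax sample complexity $N_\alpha(\epsilon,K,\delta)$ is the least $N$ with the following property. For every $\cX$ with $|\cX|\le K$ and all feature mappings, some algorithm making at most $N$ pulls returns an $\epsilon$-optimal arm with probability at least $1-\delta$, for every admissible $h$.
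\end{definition}

This covers high-probability bounds on a stopping time, since such an algorithm can be halted after $N$ pulls. Throughout, we write
\[
\tau=\frac{2}{2\alpha-1},
\]
so that $\deff(\epsilon)=O(\epsilon^{-\tau})$ in \eqref{eq:source}.

\textbf{Notations.} We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Standard basis vectors are written $e_i$, and $[n]=\{1,\dots,n\}$. Logarithms are natural.

\section{Sample complexity with a family of embeddings}\label{sec:rates}

We measure the size of the arm set by $\log K=\epsilon^{-\rho}$. The value $\rho=\infty$ allows all finite arm sets.

\begin{theorem}\label{thm:main}
Fix $\alpha>1/2$, $\rho\in(0,\infty]$ and $\delta\in(0,1)$, and let $\log K=\epsilon^{-\rho}$. As $\epsilon\to0$,
\[
\epsilon^{-2-\tau-\min\{\rho,\,1/\alpha,\,\tau/5\}+o(1)}
\;\le\; N_\alpha(\epsilon,K,\delta)\;\le\;
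O\big(\epsilon^{-2-\tau-\min\{\rho,\,1/\alpha\}}\big).
\]
In particular, the following statements hold.
\begin{enumerate}
\item If $\rho\le\min\{1/\alpha,\tau/5\}$, then $N_\alpha(\epsilon,K,\delta)=\epsilon^{-2-\tau+o(1)}\log K$, which matches \eqref{eq:source}.
\item If $\alpha\le5/8$, then $N_\alpha(\epsilon,K,\delta)=\epsilon^{-2-\tau+o(1)}\min\{\log K,\epsilon^{-1/\alpha}\}$ for every $\rho$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\rho=\infty$, nearly orthogonal features give the lower exponent $2+\tau$, and a linear bandit on a cube of dimension about $\epsilon^{-1/\alpha}$ gives $2+2/\alpha$. Theorem~\ref{thm:main} improves on both for all $1/2<\alpha<5/4$. At $\alpha=5/8$, for example, the larger of those exponents is $10$, and the true exponent is $11.6$.
\end{remark}

\begin{remark}
Truncating a Mercer expansion with bounded eigenfunctions and eigenvalues $\mu_j=O(j^{-\beta})$ gives error $O((\sum_{j>d}\mu_j)^{1/2})$. This corresponds to $\alpha=(\beta-1)/2$, and to $\tau=2/(\beta-2)$ when $\beta>2$. The smaller exponent $2/(2\beta-3)$ stated in \citep{zhu2021} arises from omitting the square root when the tail sum is evaluated. By Theorem~\ref{thm:main}, that exponent cannot be derived from the embeddings and their error bounds alone. Our lower bound does not apply to methods that also use the RKHS norm constraint.
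\end{remark}

The lower bound is the main content of Theorem~\ref{thm:main}. The upper bound combines standard arguments. A coarse embedding selects a set of arms that controls the uniform norm, and a fine embedding estimates their rewards as in \citep{lattimore2020,zhu2021}.

\begin{proposition}\label{prop:upper}
For $\epsilon,\delta\in(0,1)$, a fixed sequence of
\[
O\Big(\epsilon^{-2-\tau}\big(\min\{\log|\cX|,\epsilon^{-1/\alpha}\}+\log(2/\delta)\big)\Big)
\]
pulls suffices to return $\widehat h$ with $\|\widehat h-h\|_\infty\le\epsilon/2$, with probability at least $1-\delta$, for every admissible $h$. The implied constant depends only on $\alpha$.
\end{proposition}

Thus adaptive sampling does not improve the minimax exponent in either case of Theorem~\ref{thm:main}. The theorem also determines the regret exponent. Let $R_\alpha(T)$ be the minimax expected cumulative regret over admissible rewards at horizon $T$, maximized over finite arm sets and feature mappings.

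\begin{corollary}\label{cor:regret}
If $1/2<\alpha\le5/8$, then $R_\alpha(T)=T^{1-1/\vartheta+o(1)}$, where $\vartheta=2+\tau+1/\alpha$.
\end{corollary}

\section{The hard instance}\label{sec:instance}

The construction does not depend on $\alpha$. Its approximation errors follow the profile
\[
\pi_L(d)=\begin{cases}1,& d\le L,\\ L/d,& L\le d\le L^2,\\ d^{-1/2},& d\ge L^2.\end{cases}
\]

\begin{theorem}\label{thm:instance}
Fix integers $H\ge3$ and $b\ge1$. There is a constant $C$ such that the following holds for every sufficiently large prime $p$. Let $L=p^H$, let $P$ be an integer with $L^{3/2}\le P\le p^b$, let $D=P^2L^2$, and let $p^{-b}\le\epsilon\le1/4$. There exist an arm set with $\log|\cX|\le2L$, feature mappings $\psi_d$, and a class $\cH$ of functions $\cX\to[-1,1]$ with two properties.
\begin{enumerate}
\item Every $h\in\cH$ has $\err_d(h)\le Cp\,\epsilon\,\pi_L(d)$ for $d<2D$, and $\err_d(h)=0$ for $d\ge2D$.
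\item For every algorithm making at most $DL/(4p^2\epsilon^2)$ pulls, there is an $h\in\cH$ on which it returns an $\epsilon$-optimal arm with probability at most $C/p$.
\end{enumerate}
\end{theorem}

The loss $p=L^{1/H}$ is an arbitrarily small power of $L$. In this section and in Appendix~\ref{app:instance}, implied constants depend only on $H$ and $b$, and $p$ is sufficiently large. We set
\begin{equation}\label{eq:params}
\Delta=2\epsilon,\qquad W=\frac{DL}{p^2},\qquad N=\Big\lfloor\frac{W}{\Delta^2}\Big\rfloor,\qquad
\kappa=\lceil\log^2p\rceil,\qquad c=4b+4H+3,\qquad k=p^c.
\end{equation}
Here $N$ is the sample budget. Since $N\le p^{4b+3H}$, we have $k\ge p^3NL$.

\subsection{Construction}

The arms are divided into $k$ blocks. One block contains all the good arms, and we will show that the learner cannot identify it.

\textbf{Arms and tree vectors.} Let $\F$ be the field with $p$ elements. Let $\cT$ be the set of the $k$ polynomials over $\F$ with degree at most $c$ and zero constant term. Its elements index the blocks.

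Consider the $p$-ary tree of depth $H$ whose nodes are strings over $\F$. It has $L$ leaves $\ell\in\F^H$, and we write $\ell_{<m}=(\ell_1,\dots,\ell_{m-1})$ for the ancestor of $\ell$ at depth $m-1$. A \emph{labeling} $\omega$ assigns an element of $\F$ to each internal node and a sign to each leaf. An arm is a pair $x=(t,\omega)$ with $t\in\cT$. There are $p^{(L-1)/(p-1)}2^L\le4^L$ labelings, so $\log|\cX|\le2L$.

An arm $x=(t,\omega)$ gives each leaf a tag in $\F^H$, and defines a unit vector in $\R^{L^2}$:
\[
\mathrm{tag}_x(\ell)=\big(\omega(\ell_{<m})+t(\ell_m)\big)_{m=1}^H,
\qquad
u(x)=\frac1{\sqrt L}\sum_{\ell\in\F^H}\omega(\ell)\,e_{(\ell,\,\mathrm{tag}_x(\ell))}.
\]
Let $\Gamma$ be the Gram matrix of the vectors $e_t\otimes u(t,\omega)$. Thus $\Gamma(x,x')=\ip{u(x)}{u(x')}$ within a block, and $\Gamma(x,x')=0$ across blocks. The rows of $\Gamma$ are idealized versions of our reward functions.

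\begin{lemma}\label{lem:tree}
The tree vectors have the following properties.
\begin{enumerate}
\item[(a)] If $x,x'$ are in different blocks, then $|\ip{u(x)}{u(x')}|\le c^H/L$.
\item[(b)] If $x,x'$ are independent and uniform in one block, then $\E\exp\big(\frac Lp\ip{u(x)}{u(x')}\big)\le1+2^H/p^2$.
\item[(c)] For every $d\ge1$, some matrix of rank at most $d$ is within $O(p\,\pi_L(d))$ of $\Gamma$ in every entry.
\end{enumerate}
\end{lemma}

Among $e^{L}$ random unit vectors in $\R^{L^2}$, the largest inner product is of order $L^{-1/2}$. Across blocks, part (a) improves this to order $L^{-1}$, and this saving is responsible for the profile in part (c). Part (b) says that a random tree vector is hard to detect in Gaussian noise.

\textbf{Placing the blocks in $\R^D$.} A \emph{signed shift} is an orthogonal map $e_{(\ell,g)}\mapsto\chi_\ell\, e_{(\ell,g+\sigma)}$, where $\sigma\in\F^H$ and $\chi_\ell\in\{\pm1\}$. It maps a tree vector to another tree vector of the same block: add $\sigma_m$ to each label at depth $m-1$, and multiply the leaf signs by $\chi$.

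For every $t\in\cT$ and $j\in[P]$, independently draw a uniform $a_{t,j}\in[P]$ and a uniform signed shift $V_{t,j}$. We call these choices the \emph{placement}, and say that block $t$ passes through the \emph{points} $(j,a_{t,j})\in[P]^2$. Define
\[
E_t=\frac1{\sqrt P}\sum_{j=1}^P e_{(j,a_{t,j})}\otimes V_{t,j}\in\R^{D\times L^2},
\qquad \phi(t,\omega)=E_t\,u(t,\omega).
\]
Each $E_t$ is an isometry, and
\begin{equation}\label{eq:cross}
E_s^\top E_t=\frac1P\sum_{j:\,a_{s,j}=a_{t,j}}V_{s,j}^\top V_{t,j}.
\end{equation}

\textbf{The perturbation.} Suppose that the reward were $\Delta\ip{\phi(x_0)}{\phi(x)}$ for a planted arm $x_0$. By pulling one arm about $D/\epsilon^2$ times, the learner could obtain evidence on whether its block meets the planted block. We mask such concentrated measurements with a small Gaussian function. Its rank must be low, so that it respects the error profile.

\begin{lemma}\label{lem:nuisance}
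Let $n=162L^3$. There are vectors $\nu(x)\in\R^n$ with $\|\nu(x)\|\le2$ such that, for all $\beta\in\R^{\cX}$,
\[
\frac1{32}\,\beta^\top\Gamma\beta\le\Big\|\sum_x\beta_x\nu(x)\Big\|^2+\frac{\|\beta\|_1^2}{L^2}.
\]
\end{lemma}

Fix such vectors and put $v=L^2/W=p^2/(P^2L)$. For $x_0\in\cX$ and $z\in\R^n$, define
\begin{equation}\label{eq:reward}
h_{x_0,z}(x)=\Delta\Big(\ip{\phi(x_0)}{\phi(x)}+\sqrt v\,\ip{z}{\nu(x)}\Big).
\end{equation}
The class $\cH$ consists of those $h_{x_0,z}$ for which
\begin{equation}\label{eq:small}
\max_x\sqrt v\,|\ip z{\nu(x)}|\le 6p/P.
\end{equation}

\subsection{Analysis}

A \emph{design} is a sequence of arms $x_1,x_2,\dots$, with repetitions allowed. Given a design, let $B_t$ be the matrix with rows $\Delta\,\phi(x_i)^\top E_t$, and let $Q$ be the matrix with rows $\Delta\sqrt v\,\nu(x_i)^\top$. Set
\[
\Sigma=I+QQ^\top,\qquad A_t=B_t^\top\Sigma^{-1}B_t.
\]
The matrix $A_t$ is the Fisher information about a vector planted in block $t$, after $z\sim\cN(0,I_n)$ has been integrated out. The next lemma shows that every design has little information, in every direction, about almost every block.

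\begin{lemma}\label{lem:info}
There is a placement with two properties.
\begin{enumerate}
\item[(a)] Any two distinct blocks share at most $\kappa$ points.
\item[(b)] For every design of length $N$, at most $3k/p$ blocks $t$ have $\|A_t\|>L/p$.
\end{enumerate}
\end{lemma}

We fix this placement. Because part (b) holds for all designs at once, it applies to a design chosen adaptively. Let $\P_t$ be the law of the interaction when $x_0$ is uniform in block $t$ and, independently, $z\sim\cN(0,I_n)$.

\begin{lemma}\label{lem:adaptive}
For every algorithm making at most $N$ pulls,
\[
\frac1k\sum_{t\in\cT}\P_t(\text{the returned arm is in block }t)=O(1/p).
\]
\end{lemma}

Every $\epsilon$-optimal arm of a function in $\cH$ lies in the planted block, so Lemma~\ref{lem:adaptive} yields the second part of Theorem~\ref{thm:instance}.

\section{Conclusion}\label{sec:conclusion}

We showed that the costs of misspecification, noise and the union bound multiply in pure exploration with a family of embeddings, even under adaptive sampling. This determines the minimax exponent for $1/2<\alpha\le5/8$, and for every larger $\alpha$ when $\rho\le\tau/5$.

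Our bounds do not match when both $\alpha>5/8$ and $\rho>\tau/5$. The constant $1/5$ comes from fitting a perturbation of rank $O(L^3)$ below the error profile, and we do not claim that $5/8$ is a true threshold. We leave this range, and the removal of the factor $\epsilon^{o(1)}$, as open problems.

\appendix

\section{Supporting materials}

\begin{lemma}[Theorem 1 in \citep{raskutti2010}]\label{lem:rwy}
Let $X\in\R^{n\times K}$ have independent $\cN(0,\Gamma)$ rows, where $\Gamma$ is positive semidefinite with unit diagonal. There are universal constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n}$,
\[
\frac{\|X\beta\|}{\sqrt n}\ge\frac14\sqrt{\beta^\top\Gamma\beta}-9\sqrt{\frac{\log K}{n}}\,\|\beta\|_1\qquad\text{for all }\beta\in\R^K.
\]
\end{lemma}

\begin{lemma}[Matrix Chernoff bound, a consequence of Theorem 1.1 in \citep{tropp2012}]\label{lem:chernoff}
Let $X_j$ be finitely many independent $r\times r$ matrices with $0\preceq X_j\preceq RI$ and $\|\sum_j\E X_j\|\le\mu$. For every $x\ge6\mu$,
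\[
\P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le r\,2^{-x/R}.
\]
\end{lemma}

\begin{lemma}\label{lem:design}
Suppose that $\psi(\cX)$ spans $\R^d$ and $N\ge2d$. There are arms $x_1,\dots,x_N$ such that $A=\sum_i\psi(x_i)\psi(x_i)^\top$ satisfies $\psi(x)^\top A^{-1}\psi(x)\le2d/N$ for all $x\in\cX$.
\end{lemma}

\begin{proof}
We use the classical exchange argument \citep{fedorov1972}. Choose the arms to maximize $\det A$, and write $l(x)=\psi(x)^\top A^{-1}\psi(x)$. Since $\sum_il(x_i)=d$, some $i$ has $l(x_i)\le d/N\le1/2$. Replacing $x_i$ by $x$ multiplies the determinant by at least $(1+l(x))(1-l(x_i))$. This factor is at most $1$, so $l(x)\le2d/N$.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:rates}}

\subsection{Proof of Proposition~\ref{prop:upper}}

\textbf{Step 1: Selecting arms.} Let $m=\lceil(24/\epsilon)^{1/\alpha}\rceil$. Let $U$ be the space of functions that are linear in $\psi_m$, equipped with the uniform norm. Its unit sphere has a $1/2$-net with at most $5^m$ elements. For each element, choose an arm at which its absolute value is $1$. (If $U=\{0\}$, choose any one arm.) The resulting set $S$ has $|S|\le\min\{|\cX|,5^m\}$, and
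\[
\|f\|_\infty\le2\max_{x\in S}|f(x)|\qquad\text{for all }f\in U.
\]

\textbf{Step 2: Estimating their rewards.} Choose $d=O(\epsilon^{-\tau})$ with $(1+\sqrt{2d})\,d^{-\alpha}\le\epsilon/32$. Use the design of Lemma~\ref{lem:design} in the span of $\psi_d(\cX)$. The least squares prediction at $x$ is $\sum_ir_iy_i$, where $y_i$ are the observations and $r_i=\psi_d(x)^\top A^{-1}\psi_d(x_i)$. These weights reproduce linear functions and satisfy $\sum_ir_i^2\le2d/N$, so $\sum_i|r_i|\le\sqrt{2d}$. The bias is therefore at most $\epsilon/32$. By a sub-Gaussian tail bound, $N=O(d\epsilon^{-2}\log(2|S|/\delta))$ pulls make all predictions on $S$ accurate to $\epsilon/16$, with probability at least $1-\delta$.

\textbf{Step 3: Extending the estimate.} Return any admissible $\widehat h$ that is within $\epsilon/16$ of the predictions on $S$. On the event of Step 2 such a function exists, since $h$ is one. Write $\widehat h-h=f+\eta$ with $f\in U$ and $\|\eta\|_\infty\le2m^{-\alpha}\le\epsilon/12$. On $S$ we have $|f|\le\epsilon/8+\epsilon/12$. Hence
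\[
\|\widehat h-h\|_\infty\le2(\epsilon/8+\epsilon/12)+\epsilon/12=\epsilon/2. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound, return a maximizer of the estimate in Proposition~\ref{prop:upper}. For the lower bound, we apply Theorem~\ref{thm:instance}.

\textbf{Step 1: Parameters.} Let $\lambda=\min\{\rho,1/\alpha,\tau/5\}$. Fix $\zeta\in(0,1)$ and an integer $H\ge\max\{3,2\lambda/\zeta\}$, and put $\bar\epsilon=\epsilon^{1-\zeta}$. For small $\epsilon$, choose a prime $p$ between $\frac12\bar\epsilon^{-\lambda/H}$ and $\bar\epsilon^{-\lambda/H}$. Set $L=p^H$ and $P=\lceil\bar\epsilon^{-\tau/2}/L\rceil$. Then
\[
p\le\epsilon^{-\zeta/2},\qquad 2^{-H}\bar\epsilon^{-\lambda}\le L\le\bar\epsilon^{-\lambda},\qquad D=\Theta(\bar\epsilon^{-\tau}).
\]
Since $5\lambda\le\tau$, we have $P\ge L^{3/2}$. Both $P$ and $1/\epsilon$ are at most $p^b$ for some $b$ independent of $\epsilon$. Thus Theorem~\ref{thm:instance} applies, and $\log|\cX|\le2L\le\epsilon^{-\rho}$ for small $\epsilon$.

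\textbf{Step 2: Admissibility.} The function $d^\alpha\pi_L(d)$ is increasing on $[1,L]$, monotone on $[L,L^2]$ and increasing on $[L^2,2D]$. Since $\lambda\alpha\le1$ and $\tau(\alpha-1/2)=1$,
\[
\max_{1\le d\le2D}d^\alpha\pi_L(d)\le\max\{L^\alpha,(2D)^{\alpha-1/2}\}=O(1/\bar\epsilon).
\]
Every $h\in\cH$ therefore satisfies $d^\alpha\err_d(h)=O(p\epsilon/\bar\epsilon)=O(\epsilon^{\zeta/2})$ for all $d$. So $h$ is admissible for small $\epsilon$.

\textbf{Step 3: The bound.} For small $\epsilon$ we have $C/p<1-\delta$, and hence
\[
N_\alpha(\epsilon,K,\delta)>\frac{DL}{4p^2\epsilon^2}=\Omega\big(\epsilon^{-2-(1-\zeta)(\tau+\lambda)+\zeta}\big).
\]
Since $\zeta$ is arbitrary, this proves the lower bound. The two special cases follow, because $1/\alpha\le\tau/5$ is equivalent to $\alpha\le5/8$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

If an algorithm has expected regret at most $T\epsilon/2$, then a uniformly chosen one of its pulls is $\epsilon$-optimal with probability at least $1/2$. Fix a small $\zeta>0$ and take $\epsilon=T^{-1/(\vartheta-\zeta)}$. Theorem~\ref{thm:main} gives $N_\alpha(\epsilon,\infty,1/2)>T$ for large $T$. Hence $R_\alpha(T)\ge T\epsilon/2$, which proves the lower bound.

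For the upper bound, proceed in phases $j=1,2,\dots$. In phase $j$, apply Proposition~\ref{prop:upper} to the surviving arms with $\epsilon=2^{-j}$ and $\delta=T^{-2}$. Then discard the arms whose estimate is more than $2^{-j}$ below the largest estimate. Restriction to a subset preserves admissibility. Thus, with probability at least $1-1/T$, an optimal arm always survives, and all arms surviving phase $j$ have gap at most $2^{1-j}$. Phase $j$ uses $O(2^{j\vartheta}\log T)$ pulls. For any $J\ge1$, the expected regret is $O(2^{J(\vartheta-1)}\log T+T2^{-J})$. Take $2^J=\Theta(T^{1/\vartheta})$. \qed

\section{Omitted proofs for Section~\ref{sec:instance}}\label{app:instance}

\subsection{Proof of Lemma~\ref{lem:tree}}

Write $x=(t,\omega)$ and $x'=(t',\omega')$. A leaf $\ell$ contributes $\omega(\ell)\omega'(\ell)/L$ to $\ip{u(x)}{u(x')}$ if its two tags agree, and contributes zero otherwise.

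\textbf{Step 1: Part (a).} The tags agree exactly when
\[
(t-t')(\ell_m)=\omega'(\ell_{<m})-\omega(\ell_{<m})\qquad\text{for all }m\in[H].
\]
If $t\ne t'$, then $t-t'$ is nonconstant and has degree at most $c$. Given $\ell_{<m}$, there are at most $c$ choices of $\ell_m$. So at most $c^H$ leaves contribute.

\textbf{Step 2: Part (b).} If $t=t'$, a leaf contributes exactly when the two labelings agree at all its proper ancestors. These agreements occur independently, each with probability $1/p$. Consequently $L\ip{u(x)}{u(x')}$ has the law of $Y_H$, defined as follows. The variable $Y_0$ is a uniform sign. The variable $Y_{m+1}$ is zero with probability $1-1/p$, and otherwise is a sum of $p$ independent copies of $Y_m$.

Write $\E e^{Y_m/p}=1+\eta_m$. Then $0\le\eta_0=\cosh(1/p)-1\le p^{-2}$, and
\[
0\le\eta_{m+1}=\frac{(1+\eta_m)^p-1}{p}\le2\eta_m\qquad\text{whenever }0\le p\,\eta_m\le1.
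\]
For $p\ge2^H$, induction gives $\eta_H\le2^H/p^2$.

\textbf{Step 3: Part (c) for $d<L^2$.} If $d<pL$, use the zero matrix, whose error is $1\le p\,\pi_L(d)$. Otherwise, let $q=\lfloor\log_p(d/L)\rfloor$, so that $1\le q<H$. We shorten the tags by moving the top $H-q$ labels into the polynomial. For an arm $(t,\omega)$ and a leaf $\ell$, define
\[
t_\ell(X)=t(X)+\sum_{m=1}^{H-q}\omega(\ell_{<m})X^{c+m}.
\]
Define $\widetilde u(x)$ in the same way as $u(x)$, but with the short tags
\[
\big(\omega(\ell_{<m})+t_\ell(\ell_m)\big)_{m=H-q+1}^{H}\in\F^q.
\]
These vectors have dimension $Lp^q\le d$.

Group the leaves by their first $H-q$ symbols. On each group, the polynomials $t_\ell$ and $t'_\ell$ of the arms $x$ and $x'$ do not depend on $\ell$. There are two cases.
\begin{itemize}
\item If $t_\ell=t'_\ell$, then $t=t'$ and the top $H-q$ labels agree. The short tags then agree exactly when the original tags do. The group contributes equally to $\ip{\widetilde u(x)}{\widetilde u(x')}$ and to $\Gamma(x,x')$.
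\item If $t_\ell\ne t'_\ell$, then either the blocks differ or one of the top labels differs. The group contributes nothing to $\Gamma(x,x')$. The polynomial $t_\ell-t'_\ell$ is nonconstant and has degree at most $c+H$. As in Step 1, at most $(c+H)^q$ leaves of the group have equal short tags.
\end{itemize}
There are $p^{H-q}$ groups, so
\[
|\ip{\widetilde u(x)}{\widetilde u(x')}-\Gamma(x,x')|\le(c+H)^Hp^{-q}\le(c+H)^H\,pL/d.
\]

\textbf{Step 4: Part (c) for $d\ge L^2$.} Let $M=\lfloor d/L^2\rfloor$. There are unit vectors $f_t\in\R^M$ with $|\ip{f_t}{f_{t'}}|\le2\sqrt{(\log k)/M}$ for all $t\ne t'$. This follows from Hoeffding's inequality and a union bound for normalized random sign vectors. The Gram matrix of the vectors $f_t\otimes u(t,\omega)$ has rank at most $d$, and equals $\Gamma$ within blocks. By part (a), its other entries have absolute value at most
\[
\frac{2c^H}{L}\sqrt{\frac{\log k}{M}}=O\Big(\sqrt{\frac{\log p}{d}}\Big)=O(p\,\pi_L(d)). \tag*{\qedsymbol}
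\]

\subsection{Proof of Lemma~\ref{lem:nuisance}}

Let $\nu(x)$ be the columns of $X/\sqrt n$ in Lemma~\ref{lem:rwy}. By Gaussian concentration, they all have norm at most $2$ with probability at least $1-|\cX|e^{-n/2}$. So some realization satisfies both this bound and the conclusion of Lemma~\ref{lem:rwy}. Since $81\log|\cX|/n\le L^{-2}$, that conclusion gives
\[
\frac14\sqrt{\beta^\top\Gamma\beta}\le\Big\|\sum_x\beta_x\nu(x)\Big\|+\frac{\|\beta\|_1}{L}.
\]
Squaring proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

We first establish two incidence properties of the placement. We then bound $A_t$ for a fixed design and a block that it does not use. Finally, we take a union bound over designs. Put
\[
\Lambda=32/v=32W/L^2.
\]

\textbf{Step 1: Incidences.} With probability $1-o(1)$, property (a) holds, and so does the following:
\begin{equation}\label{eq:sparse}
\begin{gathered}
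\text{any set $S$ of at most $P$ points and any set $\cT'$ of blocks}\\
\text{have at most $\kappa(|S|+|\cT'|)$ incidences.}
\end{gathered}
\end{equation}
Indeed, the number of points shared by two blocks is a sum of independent indicators, with mean $1$. By the scalar case of Lemma~\ref{lem:chernoff}, property (a) fails with probability at most $k^22^{-\kappa}=o(1)$.

The number of incidences in \eqref{eq:sparse} is $\sum_{t\in\cT'}\sum_j\mathbf 1\{(j,a_{t,j})\in S\}$. This is a sum of independent indicators, with mean $|S||\cT'|/P\le|\cT'|$. At most $(P^2+k)^m$ pairs $(S,\cT')$ have $|S|+|\cT'|=m$. So \eqref{eq:sparse} fails with probability at most $\sum_{m\ge1}((P^2+k)2^{-\kappa})^m=o(1)$.

\textbf{Step 2: The perturbation caps the information.} Fix a design $x_i=(t_i,\omega_i)$, $i\in[N]$. Call a block \emph{used} if it is one of the $t_i$. Let $\Phi$ have rows $\Delta(e_{t_i}\otimes u(x_i))^\top$. The matrix $\Phi^\top\Phi$ is block diagonal, with diagonal blocks
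\[
M_s=\Delta^2\sum_{i:\,t_i=s}u(x_i)u(x_i)^\top.
\]
Call $W_s=\tr M_s$ the \emph{weight} of block $s$. The weights sum to $N\Delta^2\le W$.

For $r\in\R^N$, apply Lemma~\ref{lem:nuisance} with $\beta_x=\Delta\sqrt v\sum_{i:x_i=x}r_i$. Since $\|\beta\|_1^2\le\Delta^2vN\|r\|^2\le L^2\|r\|^2$, we obtain
\[
\frac v{32}\|\Phi^\top r\|^2\le\|Q^\top r\|^2+\|r\|^2.
\]
That is, $\Phi\Phi^\top\preceq\Lambda\Sigma$. The matrix $J=\Phi^\top\Sigma^{-1}\Phi$ therefore satisfies $J\preceq\Lambda I$. It also satisfies $J\preceq\Phi^\top\Phi$, because $\Sigma\succeq I$.

Let $\bar M_s$ be obtained from $M_s$ by replacing each eigenvalue above $\Lambda$ with $\Lambda$, and let $\bar M=\bigoplus_s\bar M_s$. Split any vector as $f=f_1+f_2$, where $f_1$ is its projection on the eigenspaces of $\Phi^\top\Phi$ with eigenvalues at most $\Lambda$. Then
\[
f^\top Jf\le2f_1^\top\Phi^\top\Phi f_1+2\Lambda\|f_2\|^2=2f^\top\bar Mf.
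\]
Now $B_t=\Phi Z_t$, where $Z_t$ stacks the matrices $E_s^\top E_t$ over $s\in\cT$. Hence
\[
A_t=Z_t^\top JZ_t\preceq2\sum_sE_t^\top E_s\bar M_sE_s^\top E_t.
\]
Define
\[
G_{j,a}=\sum_{s\text{ used}:\ a_{s,j}=a}V_{s,j}\bar M_sV_{s,j}^\top,
\qquad
S_t=\sum_{j=1}^PV_{t,j}^\top\,G_{j,a_{t,j}}V_{t,j}.
\]
Suppose that property (a) holds and $t$ is unused. For each used $s$, the sum in \eqref{eq:cross} has at most $\kappa$ terms. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:AS}
A_t\preceq\frac{2\kappa}{P^2}\,S_t.
\end{equation}

\textbf{Step 3: Few points are crowded.} Condition on the placement of the used blocks, and suppose that \eqref{eq:sparse} holds for all sets $\cT'$ of used blocks. At each point, discard the $2\kappa$ heaviest used blocks passing through it, or all of them if there are fewer. Call the total weight of the remaining blocks the \emph{residual weight} of the point. Call the point \emph{crowded} if its residual weight exceeds $W/L$.

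Let $S$ be any set of at most $P$ points, and consider its incidence graph with the used blocks. By \eqref{eq:sparse}, every nonempty subgraph has a vertex of degree at most $2\kappa$. Repeatedly delete such a vertex and assign its remaining edges to it. Each vertex receives at most $2\kappa$ edges.

In particular, the residual weight of a point is at most the total weight of those incident blocks whose edge was assigned to the block. Each block is counted at most $2\kappa$ times, so the residual weights in $S$ sum to at most $2\kappa W$. Since $2\kappa L\le P$, a set of $2\kappa L$ crowded points would contradict this bound. Thus fewer than $2\kappa L$ points are crowded.

\textbf{Step 4: Uncrowded points.} We claim that $\|G_{j,a}\|\le3\kappa\Lambda$ at every uncrowded point. The discarded blocks contribute at most $2\kappa\Lambda$. The remaining blocks contribute $FF^\top$, where $F$ is the horizontal concatenation of their matrices $F_s=V_{s,j}\bar M_s^{1/2}$.

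The diagonal blocks of $F^\top F$ have norm at most $\Lambda$. For $s\ne s'$, we use $\bar M_s\preceq M_s$, Lemma~\ref{lem:tree}(a), and the fact that signed shifts preserve the tree vectors of each block:
\begin{align*}
\|F_s^\top F_{s'}\|_F^2
&\le\tr\big(V_{s,j}M_sV_{s,j}^\top\,V_{s',j}M_{s'}V_{s',j}^\top\big)\\
&=\Delta^4\sum_{i:\,t_i=s}\ \sum_{i':\,t_{i'}=s'}\ip{V_{s,j}u(x_i)}{V_{s',j}u(x_{i'})}^2
\le\frac{c^{2H}}{L^2}W_sW_{s'}.
\end{align*}
The remaining weights sum to at most $W/L$. So the off-diagonal part of $F^\top F$ has Frobenius norm at most $c^HW/L^2\le c^H\Lambda$. It follows that $\|FF^\top\|\le(1+c^H)\Lambda\le\kappa\Lambda$, which proves the claim.

\textbf{Step 5: An unused block.} Keep the conditioning of Step 3, and let $t$ be unused. Its placement is independent of the matrices $G_{j,a}$. It passes through a crowded point with probability at most $2\kappa L/P$.

Let $X_j$ be the $j$-th summand of $S_t$ if $(j,a_{t,j})$ is uncrowded, and let $X_j=0$ otherwise. These matrices are independent, and $0\preceq X_j\preceq3\kappa\Lambda I$. For a tree vector $u$ and a uniform signed shift $V$, the vector $V^\top u$ has independent uniform leaf signs and a uniform tag at each leaf. Hence $\E[V^\top uu^\top V]=I/L^2$. Using $\bar M_s\preceq M_s$ again,
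\[
\E X_j\preceq\frac1P\sum_s\frac{W_s}{L^2}\,I,
\qquad\text{so}\qquad
\Big\|\sum_j\E X_j\Big\|\le\frac W{L^2}\le\Lambda.
\]
Lemma~\ref{lem:chernoff} now gives
\begin{equation}\label{eq:fresh}
\P\big(\|S_t\|>3\kappa^2\Lambda\big)\le\frac{2\kappa L}{P}+L^22^{-\kappa}\le\frac1p,
\end{equation}
where the last inequality uses $P/L\ge\sqrt L\ge p^{3/2}$.

\textbf{Step 6: All designs at once.} Under the same conditioning, the events in \eqref{eq:fresh} are independent across unused blocks. By Hoeffding's inequality, more than $2k/p$ of them occur with probability at most $e^{-2k/p^2}\le e^{-2pNL}$. Thus, for each design, the probability that \eqref{eq:sparse} holds and more than $2k/p$ of these events occur is at most $e^{-2pNL}$.

The set of designs does not depend on the placement, and has size $|\cX|^N\le e^{2NL}$. By Step 1 and a union bound, some placement satisfies property (a) and has, for every design, at most $2k/p$ unused blocks with $\|S_t\|>3\kappa^2\Lambda$. For every other unused block, \eqref{eq:AS} gives
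\[
\|A_t\|\le\frac{6\kappa^3\Lambda}{P^2}=\frac{192\kappa^3W}{D}=\frac{192\kappa^3L}{p^2}\le\frac Lp.
\]
At most $N\le k/p$ blocks are used, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:adaptive}}

By conditioning on its random seed and adding unnecessary pulls, we may assume that the algorithm is deterministic and makes exactly $N$ pulls. Let $\cE_t$ be the event that it returns an arm of block $t$, or that its final design has $\|A_t\|>L/p$. Let $\P_{\mathrm{null}}$ be the law of the interaction when the reward is $\Delta\sqrt v\ip z{\nu(x)}$ alone, with $z\sim\cN(0,I_n)$. By Lemma~\ref{lem:info},
\begin{equation}\label{eq:null}
\frac1k\sum_t\P_{\mathrm{null}}(\cE_t)\le\frac1k+\frac3p.
\end{equation}
We fix $t$ and compare $\P_t(\cE_t)$ with $\P_{\mathrm{null}}(\cE_t)$.

\textbf{Step 1: Stopping.} The identity
\[
w^\top A_tw=\min_{z\in\R^n}\big\{\|B_tw-Qz\|^2+\|z\|^2\big\}
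\]
shows that $A_t$ is nondecreasing as pulls are appended. Define a stopped algorithm that follows the original one until its next pull would make $\|A_t\|>L/p$. In that round and all remaining rounds, it pulls a dummy arm with $\phi=0$ and $\nu=0$. Its design always satisfies $A_t\preceq(L/p)I$.

Run both algorithms with the same reward function and noise. By monotonicity, $\cE_t$ occurs exactly when the stopped algorithm either pulls the dummy arm or returns an arm of block $t$. So $\cE_t$ is determined by the observations $y\in\R^N$ of the stopped algorithm.

\textbf{Step 2: The likelihood ratio.} For any $w\in\R^{L^2}$, let $\Q_w$ be the law of $y$ under the reward
\[
\Delta\big(\ip{E_tw}{\phi(x)}+\sqrt v\ip z{\nu(x)}\big),\qquad z\sim\cN(0,I_n).
\]
The vector $y$ determines the design, and hence $B_t$, $Q$, $\Sigma$ and $A_t$. Given $z$, the density of $y$ is $(2\pi)^{-N/2}\exp(-\|y-B_tw-Qz\|^2/2)$. Integrating over $z$ with $y$ fixed gives the $\cN(B_tw,\Sigma)$ density evaluated at $y$. Therefore
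\[
\mathcal L_w(y):=\frac{d\Q_w}{d\Q_0}(y)=\exp\Big(\ip{g}{w}-\frac12w^\top A_tw\Big),
\qquad g=B_t^\top\Sigma^{-1}y.
\]
In particular, $\E_{\Q_0}\mathcal L_w=1$ for every $w$.

\textbf{Step 3: Completing the measurement.} Draw $y\sim\Q_0$. Given $y$, draw $\xi\sim\cN(0,(L/p)I-A_t)$, which is possible by Step 1. Define
\[
\widetilde{\mathcal L}_w=\exp\Big(\ip{g+\xi}{w}-\frac{L}{2p}\|w\|^2\Big).
\]
Direct calculation gives
\[
\E[\widetilde{\mathcal L}_w\mid y]=\mathcal L_w,
\qquad
\widetilde{\mathcal L}_w\widetilde{\mathcal L}_{w'}=\exp\Big(\frac Lp\ip w{w'}\Big)\widetilde{\mathcal L}_{w+w'}.
\]
The first identity also shows that $\E\widetilde{\mathcal L}_w=1$ for every $w$. Now let $w,w'$ be the tree vectors of two independent uniform arms in block $t$. Jensen's inequality and Lemma~\ref{lem:tree}(b) yield
\[
\E\big(\E_w\mathcal L_w\big)^2\le\E\big(\E_w\widetilde{\mathcal L}_w\big)^2
=\E_{w,w'}\exp\Big(\frac Lp\ip w{w'}\Big)\le1+\frac{2^H}{p^2}.
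\]
Thus the $\chi^2$-divergence of $\E_w\Q_w$ from $\Q_0$ is at most $2^H/p^2$, and their total variation distance is at most $2^{H/2}/p$. By Step 1,
\[
\P_t(\cE_t)\le\P_{\mathrm{null}}(\cE_t)+2^{H/2}/p.
\]
Averaging over $t$ and using \eqref{eq:null} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:instance}}

\textbf{Step 1: Rewards.} Within a block, $\ip{\phi(x_0)}{\phi(x)}=\Gamma(x_0,x)$. Across blocks, we apply \eqref{eq:cross}, Lemma~\ref{lem:info}(a) and Lemma~\ref{lem:tree}(a). For all pairs of arms, this gives
\begin{equation}\label{eq:ideal}
|\ip{\phi(x_0)}{\phi(x)}-\Gamma(x_0,x)|\le\frac{\kappa c^H}{PL}=\frac{\kappa c^H}{\sqrt D}.
\end{equation}
Let $h=h_{x_0,z}\in\cH$. By \eqref{eq:small}, $\|h\|_\infty\le2\Delta\le1$ and $h(x_0)\ge(1-o(1))\Delta$. By \eqref{eq:small} and \eqref{eq:ideal}, $|h(x)|=o(\Delta)$ outside the block of $x_0$. Since $\Delta=2\epsilon$, every $\epsilon$-optimal arm lies in that block.

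\textbf{Step 2: Embeddings.} The rows of a matrix of rank at most $d$ are linear in a common feature mapping into $\R^d$. Let $\widetilde\psi_d$ be the mapping obtained in this way from Lemma~\ref{lem:tree}(c). We have $\pi_L(d)\ge d^{-1/2}$ for all $d\ge1$. So for $d<2D$, \eqref{eq:ideal} shows that $\widetilde\psi_d$ approximates every function $\ip{\phi(x_0)}{\phi(\cdot)}$ with error $O(p\,\pi_L(d))$. We define $\psi_d$ in three ranges, padding with zeros where needed.
\begin{itemize}
\item If $d<2n$, take $\psi_d=\widetilde\psi_d$. The perturbation adds an error of at most $6\Delta p/P\le6\Delta pL^{-3/2}=O(\Delta p/\sqrt d)$.
\item If $2n\le d<2D$, take $\psi_d=(\widetilde\psi_{\lfloor d/2\rfloor},\nu)$. The perturbation is represented exactly, and $\pi_L(\lfloor d/2\rfloor)=O(\pi_L(d))$.
\item If $d\ge2D$, take $\psi_d=(\phi,\nu)$. This fits because $n\le L^5\le D$, and it represents \eqref{eq:reward} exactly.
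\end{itemize}
This proves the first part.

\textbf{Step 3: Hardness.} Draw $x_0$ uniformly from $\cX$ and, independently, $z\sim\cN(0,I_n)$. Each $\ip z{\nu(x)}$ is a centered Gaussian with variance at most $4$. With probability at least $1-2/|\cX|$, all of them are at most $4\sqrt{\log|\cX|}$ in absolute value. Since $4\sqrt{v\log|\cX|}\le6p/P$, it follows that $h_{x_0,z}\in\cH$ with probability at least $1/2$.

Suppose that an algorithm with at most $N$ pulls succeeds with probability at least $\eta$ on every member of $\cH$. By Step 1, under this prior it returns an arm of the planted block with probability at least $\eta/2$. Lemma~\ref{lem:adaptive} then gives $\eta=O(1/p)$, which proves the second part. \qed

\end{document}
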